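# Complexity of long steps for p-norm minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nesterov's nonsymmetric predictor-corrector method was proposed together with a barrier for the $p$-cone, on which it could be tested. We find the worst-case outcome of this test for minimizing the $p$-norm over an affine subspace of $R^n$, with fixed $p\in(1,\infty)$ and a small enough centering tolerance. The general theory allows $O(\sqrt n\,L)$ iterations for dividing the duality gap by $e^L$. We prove that for large $n$ and $L\le n$ the true order is $\sqrt{nL}$. The lower bound holds for every polygonal line in a fixed neighborhood of the central path of this barrier. With exact centering, the true order is $n\ln(1+\sqrt{L/n})$ for all large $n$ and $L$. For a suitable positive tolerance, relative accuracy $\epsilon$ costs $O(\sqrt{n\ln(n/\epsilon)})$ linear systems if $\ln(n/\epsilon)\le n$, and $O(n\ln^2(2+\frac1n\ln\frac1\epsilon))$ otherwise. The upper bounds need no nondegeneracy assumption, and their constants are polynomial in $p$ and $1/(p-1)$.

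**Keywords:** interior-point methods, long-step path-following, power cone, $p$-norm minimization, curvature of the central path, lower complexity bounds

## 1 Introduction

**Motivation.** In [9], Nesterov proposed a primal-dual method for nonsymmetric cones. Its predictor goes as far as a proximity measure permits, so its steps can be long. For testing the method, he represented the epigraph of the $n$-dimensional $p$-norm by $n$ power cones and found a barrier with parameter $\nu=4n$. However, the only estimate that [9] provides for this barrier is the general one: $O(\sqrt n\,L)$ iterations for dividing the duality gap by $e^L$. Short steps give the same. We ask what the long steps really achieve on the problem for which the barrier was made.

There are reasons to expect little. Better barriers for the power cone [5, 14] change only the constant in this estimate. For fixed $p>2$, every sign-symmetric barrier for the $p$-ball has parameter of order at least $n$, up to logarithms [4]. In linear programming, no estimate polynomial in $n$ and $\ln L$ can hold for following the logarithmic central path [2]. The known improvements rely on special data, such as M-matrices [13], or on local regularity of the solution and additional properties of the barrier [10].

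Nevertheless, for $p$-norm minimization with $1<p<\infty$ the long steps improve the general estimate on every instance. With a small enough centering tolerance, the method needs $O(\sqrt{nL})$ iterations for $L\le n$. If the tolerance is adapted to $L$, then for larger $L$ the count grows only like $n\ln(L/n)$. The first order is sharp, and so is the second for exact centering.

The reason is that the $i$-th power cone bends the central path only when the barrier weight $\mu$ is comparable with $|r_i^*|^p$, where $r^*$ is the normalized optimal residual. Thus each cone contributes once. The general theory charges for all $n$ cones at every value of $\mu$.

Several ingredients come from earlier work. Counting iterations by a curvature integral goes back to Sonnevend, Stoer and Zhao [11]; see [7] for an extension to other cones. The picture of a path with few curved pieces is due to Vavasis and Ye [12], whose bounds for linear programs involve a condition number. Lower bounds by counting segments are used in [2, 3]. A homotopy for $p$-norms with a moving threshold, similar to our $\theta$ below, appears in [4]. Our contribution is a curvature estimate independent of the data, together with examples showing that the resulting complexity is exact.

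There are also specialized algorithms. For fixed $p>2$, the method of [1] reaches relative accuracy $\epsilon$ with $O(n^{(p-2)/(3p-2)}\ln\frac n\epsilon)$ linear systems; see [6] for overconstrained problems. Such methods remain preferable at moderate accuracy. But their estimates are linear in $\ln\frac1\epsilon$, and ours is smaller than that of [1] once $\ln\frac1\epsilon$ exceeds a large multiple of $n^{(p+2)/(3p-2)}$. Our lower bounds concern the central path of Nesterov's barrier, not arbitrary algorithms.

**Contents.** Section 2 describes the problem and the method. In Section 3 we relate the step length to the curvature of the central path. In Section 4 we find an almost straight direction in one power cone, and in Section 5 we use it to estimate the curvature. The upper and lower complexity bounds are proved in Sections 6 and 7.

**Notation and generalities.** Throughout, $1<p<\infty$ and
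$$\alpha=\tfrac1p,\qquad \bar\alpha=1-\alpha=\tfrac1q,\qquad \vartheta=2\min\{\alpha,\bar\alpha\}\le1 .$$
In Sections 4–6, the letter $C$ denotes quantities that depend only on $p$ and are bounded by a fixed polynomial in $p+q$.

We use standard facts from Chapter 4 of [8]. For a self-concordant function $F$, let $\|v\|_x=\langle F''(x)v,v\rangle^{1/2}$, with dual norm $\|\cdot\|_x^*$. Put $\omega(t)=-t-\ln(1-t)$, $\omega_*(t)=t-\ln(1+t)$ and $\varrho=\|x'-x\|_x$. If $\varrho<1$, then $x'\in\operatorname{dom}F$ and
$$\omega_*(\varrho)\le F(x')-F(x)-\langle F'(x),x'-x\rangle\le\omega(\varrho),\tag{1.1}$$
$$(1-\varrho)^2F''(x)\preceq F''(x')\preceq\tfrac{1}{(1-\varrho)^2}F''(x),\qquad \|F'(x')-F'(x)\|_x^*\le\tfrac{\varrho}{1-\varrho}.\tag{1.2}$$
The left inequality in (1.1) holds for all $x'\in\operatorname{dom}F$. Further,
$$\|F'''(x)[v,v']\|_x^*\le2\|v\|_x\|v'\|_x.\tag{1.3}$$
If the Newton decrement at $x$ is $\lambda<1$, then the minimizer is within local distance $\lambda/(1-\lambda)$ of $x$. A damped Newton step decreases the function by at least $\omega_*(\lambda)$, and the new decrement is at most $2\lambda^2$.

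For a logarithmically homogeneous barrier with parameter $\nu$ and dual barrier $F_*$, we have $F''(x)x=-F'(x)$, $F'''(x)[x,x]=-2F''(x)x$, $\|x\|_x^2=\nu$ and $F_*''(-F'(x))=[F''(x)]^{-1}$.

## 2 The problem and the method

Let $\mathcal A\subset R^n$ be an affine subspace with direction space $\mathcal L$, and let $0\notin\mathcal A$. Consider the problem
$$\tau^*=\min\{\|r\|_p:\ r\in\mathcal A\},\tag{2.1}$$
with solution $r^*$. By Section 7 of [9], the cone $Q=\{(\xi,\tau,r)\in R^2_+\times R:\ \xi^\alpha\tau^{\bar\alpha}\ge|r|\}$ has the 4-self-concordant barrier
$$F(\xi,\tau,r)=-\ln(\xi^{2\alpha}\tau^{2\bar\alpha}-r^2)-\ln\xi-\ln\tau,$$
and (2.1) is equivalent to
$$\min\Big\{\tau:\ x_i=(\xi_i,\tau,r_i)\in Q,\ \ \sum_i\xi_i=\tau,\ \ r\in\mathcal A\Big\}.$$
We use the barrier $\Psi(x)=\sum_iF(x_i)$, with $\nu=4n$. Denote by $\mathcal X$ the direction space of the linear constraints. The dual feasible points have the form
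$$s_i=(\sigma,\eta_i,-g_i)\in Q^*,\qquad \sigma+\sum_i\eta_i=1,\qquad g\in\mathcal L^\perp .$$
Both problems are strictly feasible. For a feasible pair $z=(x,s)$, the duality gap is $\langle s,x\rangle=\tau-\langle g,r\rangle$, and $\langle g,r\rangle\le\tau^*$.

We parametrize the central path $z(\mu)=(x(\mu),s(\mu))$ by $\mu=1/t$. Thus $x(\mu)$ minimizes $f_t=t\tau+\Psi$ over the feasible set, $s(\mu)=-\mu\Psi'(x(\mu))$, and the gap equals $\nu\mu$. Let $\lambda_t(u)$ be the Newton decrement of $f_t$ at a feasible point $u$. The proximity measure is
$$\Omega(z)=\Psi(x)+\Psi_*(s)+\nu\ln\tfrac{\langle s,x\rangle}{\nu}+\nu .$$
Here is method (5.6) of [9].

> **Method (2.2)**
>
> **Input:** $t_0>0$ and a strictly feasible point $u_0$ with $\lambda_{t_0}(u_0)\le\beta$.
>
> **Iteration** $k\ge0$**:**
>
> **1.** Compute the Newton step $\delta$ for $f_{t_k}$ at $u_k$. Form $z=(x,s)$ with $x=u_k-\delta$ and $s=\frac1{t_k}\Psi''(u_k)x$.
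>
> **2.** Find $\Delta z\in\mathcal X\times\mathcal X^\perp$ from $t_k\Delta s+\Psi''(u_k)\Delta x=t_ks$. Take the smallest $h>0$ for which $\tilde z=z-(1-e^{-h})\Delta z$ satisfies $\Omega(\tilde z)=\Omega(z)+\beta^2\gamma+\omega(\gamma)$.
>
> **3.** Set $t_{k+1}=\nu/\langle\tilde s,\tilde x\rangle$. Apply the damped Newton method to $f_{t_{k+1}}$, starting from $\tilde x$, until it finds $u_{k+1}$ with $\lambda_{t_{k+1}}(u_{k+1})\le\beta$.

We always assume that
$$0<\gamma<1,\qquad 0\le\beta\le\gamma/20 .\tag{2.3}$$
The case $\beta=0$ means exact centering. As in [9], the equation for $h$ is solved exactly; it involves only values of the barriers. If it has no root, the step can be arbitrarily long and the run is over. Denote by $N(L)$ the first $k$ with $t_k\ge e^Lt_0$.

By Theorems 2, 3 and Lemma 3 of [9], the pair $z$ is strictly feasible and
$$t_k\langle s,x\rangle\le(\sqrt\nu+\beta)^2,\qquad \Omega(z)\le2\omega(\beta)+\beta^2,\tag{2.4}$$
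$$\langle\tilde s,\tilde x\rangle=e^{-h}\langle s,x\rangle,\qquad h\ge\gamma\tfrac{1-\beta}{\beta+\sqrt\nu}.$$
Hence, in view of (2.3),
$$\ln\tfrac{t_{k+1}}{t_k}\ \ge\ h-\tfrac{2\beta}{\sqrt\nu}\ \ge\ \tfrac12h.\tag{2.5}$$
By Lemma 2 of [9], every strictly feasible pair with gap $\nu\mu$ satisfies
$$f_{1/\mu}(x)-f_{1/\mu}(x(\mu))\le\Omega(x,s).\tag{2.6}$$

## 3 Length of the predictor step

We measure primal-dual vectors in the local norm of $\Psi+\Psi_*$. On the central path, $\|\cdot\|_s=t\|\cdot\|_x^*$. Denote $d=(d_x,d_s)=\mu z'(\mu)$ and
$$M(\mu)=\max_i\max\{\|d_{x,i}\|_{x_i},\|d_{s,i}\|_{s_i}\},\qquad \Gamma(\mu)=\|\mu^2z''(\mu)\|_{z(\mu)} .$$
Differentiating the identity $s=-\mu\Psi'(x)$, we get
$$td_s+\Psi''(x)d_x=-\Psi'(x)=\Psi''(x)x .\tag{3.1}$$
In particular, $\|d_{s,i}\|_{s_i}=\|x_i-d_{x,i}\|_{x_i}$. One more differentiation gives $\mu s''+\mu^2\Psi''(x)x''=-T(d_x)$, where
$$T(v)=2\Psi''(x)v+\Psi'''(x)[v,v].$$
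Since $\langle s'',x''\rangle=0$, we have $\Gamma(\mu)=\|T(d_x)\|_x^*$.

For a pair $z$ satisfying the linear constraints, we will use the implication
$$\varrho=\|z-z(\mu)\|_{z(\mu)}<1\quad\Rightarrow\quad\Omega(z)\le\omega(\varrho).\tag{3.2}$$
Indeed, put $G=\langle s,x\rangle-\nu\mu$. By orthogonality, the linear term in (1.1) for $\Psi+\Psi_*$ at $z(\mu)$ equals $-tG$. Hence $\Omega(z)\le-tG+\omega(\varrho)+\nu\ln(1+tG/\nu)\le\omega(\varrho)$.

**Lemma 1** *Let $z$ and $\Delta z$ be formed at iteration $k$. Let $\mu=1/t_k$ and $\mu'=e^{-h}\mu$, where $h\ge0$. Assume that $M(\cdot)\le M$ and $\Gamma(\cdot)\le\Gamma$ on $[\mu',\mu]$, with $M\ge1$. Then*
$$\|z-(1-e^{-h})\Delta z-z(\mu')\|_{z(\mu')}\le4\beta e^{3Mh}+\tfrac12\Gamma h^2e^{Mh}.$$

**Proof:**
Denote $u=u_k$, $t=t_k$, $(\bar x,\bar s)=z(\mu)$ and $\varrho=\|u-\bar x\|_u\le\frac{\beta}{1-\beta}\le\frac1{19}$. The local norms at $u$ and $\bar x$ differ by a factor of at most $\frac{19}{18}$. Since $ts=-\Psi'(u)-\Psi''(u)\delta$, we have
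$$\|x-\bar x\|_u\le\beta+\varrho\le2.12\beta,\qquad t\|s-\bar s\|_u^*\le\beta+\tfrac\varrho{1-\varrho}\le2.12\beta .$$
Thus $\|z-z(\mu)\|_{z(\mu)}\le4\beta$.

Subtracting (3.1) from the equation for $\Delta z$, we obtain
$$t(\Delta s-d_s)+\Psi''(u)(\Delta x-d_x)=t(s-\bar s)+(\Psi''(\bar x)-\Psi''(u))d_x .$$
The two terms on the left are orthogonal. We estimate the last term on the right block by block. If $\varrho_i=\|u_i-\bar x_i\|_{u_i}$, then by (1.2) its $i$-th block has norm at most $2.23\varrho_i\cdot\frac{19}{18}M$. Since $\sum\varrho_i^2=\varrho^2$, the whole term has norm at most $2.5\beta M$. Therefore $\|\Delta z-d\|_{z(\mu)}\le5\beta M$.

Applying (1.3) in each primal and dual block, we see that the local norms at any two points of $z([\mu',\mu])$ differ by a factor of at most $e^{Mh}$. By Taylor's formula,
$$z(\mu')-z(\mu)+(1-e^{-h})d=\int_{\mu'}^{\mu}(a-\mu')z''(a)\,da .$$
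The norm of this vector at $z(\mu')$ is at most $e^{Mh}\Gamma(h-1+e^{-h})\le\frac12\Gamma h^2e^{Mh}$. The two remaining errors contribute at most $e^{Mh}\beta(4+5Mh)\le4\beta e^{3Mh}$. □

**Theorem 1** *Let $D(\ell)>0$, $\ell\in R$, be a function such that $\ln D$ is $\frac12$-Lipschitz and*
$$M(e^{-\ell})\le2+D(\ell),\qquad\Gamma(e^{-\ell})\le D(\ell)(1+D(\ell)).\tag{3.3}$$
*Then the values $\ell_k=\ln t_k$ satisfy*
$$\ell_{k+1}-\ell_k\ge\tfrac{\gamma}{200}\ln\Big(1+\tfrac1{D(\ell_k)+\beta}\Big).$$

**Proof:**
Denote $E=D(\ell_k)+\beta$, $\Lambda=\ln(1+1/E)$ and $c=\gamma/100$. Take any $h\in[0,c\Lambda]$. On $[\ell_k,\ell_k+h]$ we have $D\le Ee^{\Lambda/2}=(1+E)e^{-\Lambda/2}$. So Lemma 1 applies with
$$M=3(1+E),\qquad\Gamma=2(1+E)^2e^{-\Lambda/2}.$$
Since $(1+E)\Lambda\le1+\Lambda$, its right-hand side is at most
$$4\beta e^{9c(1+\Lambda)}+c^2(1+\Lambda)^2e^{3c(1+\Lambda)-\Lambda/2}.$$
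The second term is at most $5c^2$. For $\beta>0$ we have $e^{1+\Lambda}\le3/\beta$, so the first term is at most
$$4\beta(3/\beta)^{9c}\le\tfrac\gamma5(60/\gamma)^{0.09\gamma}\le0.3\gamma .$$
Thus the sum is less than $\gamma$. By (3.2), the equation of Step 2 has no root in $[0,c\Lambda]$. It remains to use (2.5). □

## 4 Almost straight directions in the power cone

In this section $x=(\xi,\tau,r)$ is an interior point of $Q$, and $T$ is formed with $F$. Denote
$$m=\frac{2r^2}{\xi^{2\alpha}\tau^{2\bar\alpha}-r^2},\qquad y=\alpha(m+2),\qquad\chi(m)=\frac m{(m+2)^2}.$$
Then $F=\ln\frac{m+2}2-(1+2\alpha)\ln\xi-(1+2\bar\alpha)\ln\tau$. For $r\ne0$, consider the linear forms
$$\mathsf a=\tfrac{d\xi}\xi,\quad\mathsf b=\tfrac{d\tau}\tau,\quad\mathsf c=\tfrac{dr}r,\quad\mathsf d=\mathsf c-\alpha\mathsf a-\bar\alpha\mathsf b,\quad\mathsf n=m\,\mathsf d .$$
Since $dm=m(m+2)\mathsf d$, we have $\mathsf n=d\ln(m+2)$. This form extends continuously by zero to $r=0$. Hence
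$$-F'=(1+2\alpha)\mathsf a+(1+2\bar\alpha)\mathsf b-\mathsf n=(1+y)\mathsf a+(1+\bar\alpha(m+2))\mathsf b-m\,\mathsf c .\tag{4.1}$$
Differentiating once more, we get the quadratic form
$$\begin{aligned}F''&=(1+y)\mathsf a^2+(1+\bar\alpha(m+2))\mathsf b^2-m\,\mathsf c^2+m(m+2)\mathsf d^2\\&=\mathsf a^2+\mathsf b^2+\alpha\bar\alpha(m+2)(\mathsf a-\mathsf b)^2+2(\alpha\mathsf a+\bar\alpha\mathsf b-\tfrac12\mathsf n)^2+\tfrac12m(m+2)\mathsf d^2 .\end{aligned}\tag{4.2}$$
In particular,
$$\|\mathsf b\|_x^*\le1,\qquad\|\mathsf a-\mathsf b\|_x^*\le\sqrt{\tfrac{pq}{m+2}},\qquad\|\mathsf d\|_x^*\le\tfrac{\sqrt2}m,\qquad\|\mathsf n\|_x^*\le\sqrt m .\tag{4.3}$$

The next statement shows that the direction along the first axis is almost straight both for small and for large $m$.

**Lemma 2** *Let $v$ be the projection of $x$ onto the first coordinate axis in the metric $F''(x)$. Then $0<(1+y)\mathsf a(v)\le4$, and*
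$$-F'(x)-F''(x)v=\kappa\,\mathsf b+\mathsf e,$$
*where $|\kappa|\le11$ and $(\|\mathsf e\|_x^*)^2+(\|T(v)\|_x^*)^2\le C\chi(m)$.*

**Proof:**
Put $v_0=(\xi,0,0)$. Note that $\partial_\xi F=-(1+y)/\xi$, $dy=y\,\mathsf n$ and $\mathsf n(v_0)=-\alpha m=2\alpha-y$. Therefore
$$F''v_0=(1+y)\mathsf a-y\,\mathsf n,\qquad\xi^2\partial^2_\xi F=W\stackrel{\rm def}=1+(1-2\alpha)y+y^2 .$$
Differentiating $W/\xi^2$, we find
$$F'''[v_0,v_0]=-2W\mathsf a+y(1-2\alpha+2y)\mathsf n .$$
We have $v=\frac{1+y}Wv_0$ and $W\ge1-y+y^2\ge\frac14(1+y)^2$. This gives the first claim. Substitution yields
$$T(v)=\frac{(1+2\alpha)\,y\,(y^2-1)}{W^2}\,\mathsf n,$$
$$-F'-F''v=(1+2\bar\alpha)\mathsf b+\frac{2\alpha y-1}W(\alpha m\,\mathsf a+\mathsf n).$$
Thus we can take
$$\kappa=1+2\bar\alpha+\frac{2\alpha y-1}W\,\alpha m,\qquad\mathsf e=\frac{2\alpha y-1}W\big(\alpha m(\mathsf a-\mathsf b)+\mathsf n\big).$$
The coefficient of $\mathsf n$ in $T(v)$ has absolute value at most $\frac{48}{1+y}$, and $\frac{|2\alpha y-1|}W\le\frac8{1+y}$. Since $\alpha m\le y$ and $\frac1{1+y}\le\frac p{m+2}$, the remaining claims follow from (4.3). □

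## 5 Curvature of the central path

In this section all variables are taken on the central path, and $m_i$, $y_i$ refer to the block $x_i$. By (4.1),
$$\sigma\xi_i=\mu(1+y_i),\qquad\tau\eta_i=\mu(1+\bar\alpha(m_i+2)),\qquad g_ir_i=\mu m_i .\tag{5.1}$$
Summation gives
$$\tau=\mu\Big(\nu+\sum_im_i\Big),\qquad\sigma=\alpha+(1-2\alpha)\frac{n\mu}\tau\in\big[\tfrac34\alpha,1\big].$$
Denote $P=\mu\tau'/\tau$ and $S=\mu\sigma'/\sigma$. By (3.1), we have $\mu\tau'=\langle s,d_x\rangle=\mu\|d_x\|_x^2\le\nu\mu$. Also $S=(1-2\alpha)\frac{n\mu}{\sigma\tau}(1-P)$. Hence
$$0\le P\le\frac{\nu\mu}\tau\le1,\qquad|S|\le p\,\frac{\nu\mu}\tau .\tag{5.2}$$

Let us rescale the residuals:
$$\theta^p=\frac{\alpha\mu\tau^{p-1}}\sigma,\qquad\hat r_i=\frac{r_i}\theta,\qquad\hat g_i=\frac{\theta g_i}\mu .$$
Since $r_i^2=\xi_i^{2\alpha}\tau^{2\bar\alpha}\frac{m_i}{m_i+2}$, relations (5.1) show that every block satisfies
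$$\hat r\hat g=m,\qquad U\stackrel{\rm def}=|\hat r|^p=(m+p+2)\Big(\frac m{m+2}\Big)^{p/2}.\tag{5.3}$$
Put $V=|\hat g|^q$, where $|\hat g|=\sqrt{m(m+2)}\,(m+p+2)^{-\alpha}$. Then $U\le m+p+2$, $V\le m+2$, and $m=U^\alpha V^{\bar\alpha}\le\alpha U+\bar\alpha V$. Consequently,
$$|U-m|\le C,\qquad|V-m|\le C.\tag{5.4}$$
Moreover, both $|\hat r|$ and $|\hat g|$ are within a factor $m+p+2$ of $\sqrt m$.

We compare such a block with a pair obeying the exact power law.

**Lemma 3** *Let $\hat r^*\in R$, $\hat g^*=\operatorname{sign}(\hat r^*)|\hat r^*|^{p-1}$ and $Z=|\hat r^*|^p$. Then*
$$(\hat r-\hat r^*)(\hat g-\hat g^*)\ge\tfrac14\alpha\bar\alpha\,\chi(m)-C\min\{Z,Z^{-1}\}^\vartheta .$$

**Proof:**
Since $\hat r\hat g\ge0$ and $\hat r^*\hat g^*\ge0$, the left-hand side is at least
$$\Pi=(U^\alpha-Z^\alpha)(V^{\bar\alpha}-Z^{\bar\alpha}).$$
If $U,V\ge2Z$, or if $U,V\le Z/2$, then
$$\Pi\ge(1-2^{-\alpha})(1-2^{-\bar\alpha})\,m\ge\tfrac14\alpha\bar\alpha\,\chi(m).$$
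So assume that $\min\{U,V\}<2Z$ and $\max\{U,V\}>Z/2$. It suffices to bound both $\chi(m)$ and $-\Pi$ from above by $C\min\{Z,Z^{-1}\}^\vartheta$.

Let $Z\le1$. Then $m\le C$ by (5.4). Hence $|\hat r|$, $|\hat g|$ and $\sqrt m$ are within a factor $C$ of each other. One of the first two numbers is at most $2Z^{\vartheta/2}$, and $Z^\alpha,Z^{\bar\alpha}\le Z^{\vartheta/2}$. Therefore $m+|\Pi|\le CZ^\vartheta$.

Let $Z>1$. Then $Z<2(m+p+2)$, so $\chi(m)\le\frac1{m+2}\le C/Z$. The product $\Pi$ can be negative only if $Z$ lies between $U$ and $V$. In this case $|U-Z|,|V-Z|\le C$ by (5.4), and
$$|\Pi|\le Z^{\alpha-1}|U-Z|\cdot Z^{\bar\alpha-1}|V-Z|\le C/Z .\qquad\square$$

Now we can prove the main estimate. A dilation of $\mathcal A$ only rescales $x$ and $\mu$, so we may assume that $\tau^*=1$.

**Theorem 2** *Let $\tau^*=1$. Define $\ell_0^*=\ln\nu$, and $\ell_i^*=-p\ln|r_i^*|$ for $r_i^*\ne0$. Then (3.3) holds with*
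$$D(\ell)^2=C_0\Big[\,n\,e^{-\vartheta|\ell-\ell_0^*|}+\sum_{i:\ r_i^*\ne0}e^{-\vartheta|\ell-\ell_i^*|}\Big],\tag{5.5}$$
*where $C_0$ is a positive integer, depending only on $p$ and bounded by a polynomial in $p+q$.*

**Proof:**
Let $\mu=1/t=e^{-\ell}$. Consider any vector $v$ whose blocks satisfy $\|v_i\|_{x_i}\le2$ and $\|x_i-v_i\|_{x_i}\le2$. Put $e=d_x-v$. Expanding $T(v+e)$ and applying (1.3) in each block, we get
$$M(\mu)\le2+\|e\|_x,\qquad\Gamma(\mu)\le\|T(v)\|_x^*+10\|e\|_x+2\|e\|_x^2 .$$
So it is enough to find $v$ for which $\|e\|_x^2+(\|T(v)\|_x^*)^2$ is at most $C$ times the bracket in (5.5).

*Case $t\ge\nu$.* Take $v_i$, $\kappa_i$, $\mathsf e_i$ from Lemma 2. The norm conditions hold because $v_i$ is a projection of $x_i$ and $\|x_i\|_{x_i}=2$. Put $e_{s,i}=td_{s,i}-\kappa_i\mathsf b_i$. By (3.1),
$$e_s+\Psi''(x)e=(\mathsf e_1,\dots,\mathsf e_n).$$
We have $\langle d_s,d_x\rangle=0$, $\mathsf b_i(v_i)=0$ and $\mathsf b_i(d_{x,i})=P$. Together with (5.1), this gives
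$$\langle e_s,e\rangle=-P\sum_i\kappa_i-S\sum_i(1+y_i)\mathsf a_i(v_i).$$
Taking the squared norm of the previous identity and using (5.2), we obtain
$$\|e\|_x^2+(\|T(v)\|_x^*)^2\le C\sum_i\chi(m_i)+Cn\,\nu\mu .$$
Here $\nu\mu=e^{-|\ell-\ell_0^*|}$.

It remains to estimate the sum. Put $\hat r^*=r^*/\theta$, and define $\hat g^*$ coordinatewise as in Lemma 3. Optimality of $r^*$ means that $\hat g^*\in\mathcal L^\perp$. Thus $\hat r-\hat r^*\in\mathcal L$ is orthogonal to $\hat g-\hat g^*$, and Lemma 3 gives
$$\sum_i\chi(m_i)\le C\sum_i\min\{Z_i,Z_i^{-1}\}^\vartheta,\qquad Z_i=|r_i^*|^p/\theta^p .$$
Since $1\le\tau\le1+\nu\mu\le2$, we have $2^{-p}\le\theta^p/\mu\le2^p$. Also $2^{p\vartheta}\le4$. Hence the $i$-th term is at most $4e^{-\vartheta|\ell-\ell_i^*|}$, and it vanishes if $r_i^*=0$.

*Case $t<\nu$.* Take $v=x$. Then $T(v)=0$. Since $td_s=s'$, equation (3.1) gives
$$\|e\|_x^2=(\|s'\|_x^*)^2=\langle s',x\rangle=-\langle g',r\rangle .$$
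Denote $\Sigma=\sum m_i=t\langle g,r\rangle\le t$. Consider the vector $w$ with blocks $w_i=(\frac{m_i\xi_i}{1+y_i},0,r_i)$. For $r_i\neq0$ we have $\mathsf d(w_i)=\frac{1+2\alpha}{1+y_i}$. So the first line of (4.2) gives $\|w\|_x^2\le10p\,\Sigma$. On the other hand, (5.1) gives $\langle s',w\rangle=S\,\Sigma+\|e\|_x^2$. Therefore
$$\|e\|_x^2\le p\,\Sigma+\|e\|_x\sqrt{10p\,\Sigma}.$$
Thus $\|e\|_x^2\le Ct=C\nu e^{-|\ell-\ell_0^*|}$. □

## 6 Upper complexity bounds

The general theory corresponds to taking $D^2$ of order $n$ for every $\ell$. By Theorem 2, the integral of $D^2$ over the whole line is of order $n$.

**Theorem 3** *Assume (2.3). For every problem (2.1), every admissible input and every $L>0$, method (2.2) satisfies*
$$N(L)\le1+\frac C\gamma\Big[\,n\ln\big(1+\sqrt{L/n}\,\big)+\frac L{\ln(1/\beta)}\Big].$$
*For $\beta=0$ the last term is absent. In particular, $N(L)\le1+\frac C\gamma\sqrt{nL}$ for $L\le n$.*

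**Proof:**
The function (5.5) satisfies the conditions of Theorem 1. Denote $G=\ln(1+\frac1{D+\beta})$. This function is $\frac12$-Lipschitz. Hence, by Theorem 1, the integral of $1/G$ over each interval $[\ell_k,\ell_{k+1}]$ is at least $\gamma/400$. Further,
$$\frac1G\le\frac2{\ln(1+1/D)}+\frac2{\ln(1/\beta)} .$$
So we need to integrate $1/\ln(1+1/D)$ over an interval of length $L$.

Counting repetitions, $D^2$ is a sum of $J$ functions of the form $e^{-\vartheta|\ell-\ell^*|}$, where $n\le J\le Cn$. Put $B=2J/\vartheta=\int_RD^2$. For $a\ge0$, remove from the line the $(a/\vartheta)$-neighborhoods of all centers $\ell^*$. They have total length at most $Ba$, and the integral of $D^2$ over the rest is at most $Be^{-a}$. Thus the set $\{D^2>e^{-a}\}$ has measure at most $B(1+a)$.

Consequently, the nonincreasing rearrangement $D^\#$ of $D$ satisfies $D^\#(v)^2\le B/v$ for all $v>0$, and $D^\#(v)^2\le e^{1-v/B}$ for $v\ge B$. This implies
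$$\frac1{\ln(1+1/D^\#(v))}\le\begin{cases}\frac1{\ln2}\sqrt{B/v},&v\le B,\\[2pt]4B/v,&v\ge B.\end{cases}$$
The integral of the right-hand side over $[0,L]$ is at most $16B\ln(1+\sqrt{L/B})$. It remains to note that $n\le B\le Cn$. □

Let us add a starting procedure and count all linear systems. After eliminating the $\xi_i$, each system in (2.2) reduces to a fixed number of weighted least-squares problems over $\mathcal L$.

**Corollary 1** *Let $\epsilon\in(0,\frac12]$ and $L=\ln(20n^{3/2}/\epsilon)$. Choose $\gamma=\frac12$ and $\beta=\frac1{40}e^{-L/n}$. Then a point $r\in\mathcal A$ with $\|r\|_p\le(1+\epsilon)\tau^*$ can be found by method (2.2) after solving at most*
$$C\,n\,\ln\big(1+\sqrt{L/n}\,\big)\,\ln(2+L/n)$$
*linear systems, initialization included.*

**Proof:**
Let $\bar r$ be the point of $\mathcal A$ with the least Euclidean norm. Put $\tau_0=10n\|\bar r\|_2\le10n^{3/2}\tau^*$ and $t_0=\nu/\tau_0$. Consider the points with blocks $\hat x_i=(\tau_0/n,\tau_0,0)$ and $u_i=(\tau_0/n,\tau_0,\bar r_i)$. By (4.1), the vector $-\Psi'(\hat x)/t_0$ is dual feasible. Moreover,
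$$\|u-\hat x\|_{\hat x}=\sqrt2\,n^\alpha\|\bar r\|_2/\tau_0<\tfrac17 .$$
So $u$ is strictly feasible, and (1.2) gives $\lambda_{t_0}(u)\le\frac7{36}<\frac14$.

By (2.4) and (2.6), each correction phase also reaches a decrement of at most $\frac14$ in $O(1)$ steps. From there the convergence is quadratic. Thus the initialization and every iteration require $O(\ln\ln\frac1\beta)=O(\ln(2+L/n))$ systems.

Since $L/\ln(1/\beta)\le\min\{L,n\}$, Theorem 3 gives $N(L)\le Cn\ln(1+\sqrt{L/n})$. Finally, by (2.4), the pair formed at iteration $N(L)$ has gap at most $2\tau_0e^{-L}\le\epsilon\tau^*$. □

## 7 Lower complexity bounds

Fix $\bar\omega>0$, and let $\mathcal N$ be the set of strictly feasible pairs with $\Omega\le\bar\omega$. In this section, the constants $c$, $C$ and those hidden in $O(\cdot)$ and $\asymp$ depend on $p$ and $\bar\omega$.

If $\bar\omega\ge\omega(\gamma)+1$, then a run of (2.2) defines a polygonal line in $\mathcal N$ with three segments per iteration. Their vertices are $z(1/t_k)$, $z$, $\tilde z$ and $z(1/t_{k+1})$. The first segment lies in $\mathcal N$ by Lemma 1 and (3.2). The second does so by (2.4) and the choice of $h$. For the third, note that $\Omega$ is convex on the pairs with a given gap.

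**Theorem 4** *There exist $c,n_0,L_0>0$, depending on $p$ and $\bar\omega$, such that for all $n\ge n_0$ and $L\ge L_0$ some problem (2.1) has the following properties, with $\mu_0=n^{-3}$.*

*1. Every polygonal line in $\mathcal N$ along which the gap goes from $\nu\mu_0$ down to $e^{-L}\nu\mu_0$ has at least $c\sqrt{n\min\{L,n\}}$ segments.*

*2. If $\beta=0$, $t_0=1/\mu_0$ and $\omega(\gamma)+1\le\bar\omega$, then $N(L)\ge c\,n\ln(1+\sqrt{L/n})$.*

**Proof:**
*Step 1: one block.* Consider the slack $\psi(x_i)=\xi_i-|r_i|^p\tau^{1-p}$. It is concave, homogeneous and positive in the interior of $Q$. On the central path,
$$\psi(x_i)=\frac{\alpha\mu}\sigma\,w(m_i),\qquad w(m)=m+p+2-U\le C.\tag{7.1}$$
Expanding (5.3) in powers of $\frac1{m+2}$, we get the convergent series
$$w=p+\frac{p(p+2)}{2(m+2)}+\dots$$
In particular, $U=m+2+O(1/m)$. Moreover, there is a constant $U_0$ such that
$$-\frac{d\ln w}{d\ln U}\ge\frac1U\quad\text{for }U\ge U_0 .\tag{7.2}$$
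Both $|\hat r|$ and $|\hat g|$ increase with $m$. So $\hat g=\varphi(\hat r)$ for an odd, continuous, strictly increasing function $\varphi$. For $\hat r>0$, the ratio $\varphi(\hat r)/\hat r^{\,p-1}=m/U$ tends to one at infinity, but it is not identically one.

*Step 2: one group.* For an integer $k\ge1$ and a number $b>0$, consider the system
$$\rho+\rho'=b,\qquad\varphi(\rho)=k^{\alpha-1}\varphi(k^\alpha\rho').\tag{7.3}$$
It has a unique solution, which is positive and increases with $b$. Denote $\phi_k(b)=\rho'/b$. As $k\to\infty$, the second equation becomes $\varphi(\rho)=(\rho')^{p-1}$. By monotonicity, $\phi_k(b)$ converges to the corresponding ratio $\phi(b)\in(0,1)$. By Step 1, the function $\phi$ tends to $\frac12$ at infinity and is not constant. Fix $b_1<b_2$ with $\phi(b_1)\ne\phi(b_2)$.

*Step 3: the problem.* Let $H_0$ and $k_0$ be large constants, and define
$$J=\Big\lfloor\min\Big\{\frac L{2H_0},\frac n{2k_0+4}\Big\}\Big\rfloor,\qquad k=\Big\lfloor\frac{n-1}J\Big\rfloor-2,\qquad H=\frac L{J+1}.$$
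For large $n_0$ and $L_0$ we have $J\ge1$, $k\ge k_0$, $k\asymp n/J$ and $H\ge H_0$.

Put $a_j^p=\mu_0e^{-jH}$ and $B=U_0^\alpha/b_1$. The subspace $\mathcal A$ has $J$ free parameters $\zeta_1,\dots,\zeta_J$. Its $j$-th group of coordinates is
$$\big(\underbrace{\zeta_j,\dots,\zeta_j}_{k},\ \ k^\alpha(a_j-\zeta_j),\ \ Ba_j\big).$$
One more coordinate is fixed at 1, and all the others are fixed at 0.

For $\mu\le\mu_0$ we have $\tau(\mu)=1+O(n^{-2})$, so $\theta^p\asymp\mu$. By (5.2), for large $n$,
$$\frac{d\ln\theta^p}{d\ln\mu}=1+(p-1)P-S\ge\frac12 .\tag{7.4}$$
Hence $a_j/\theta$ runs through $[b_1,b_2]$ on an interval $I_j$ of values of $\mu$. On this interval $|\ln(a_j^p/\mu)|\le C_1$, where $C_1$ depends only on $p$. We choose $H_0>2C_1$. Then the intervals $I_j$ are disjoint and lie in $(e^{-L}\mu_0,\mu_0)$.

*Step 4: counting segments.* Fix $j$. Let $i$ be the index of the coordinate $k^\alpha(a_j-\zeta_j)$, and put $A=k^\alpha a_j$. The condition $\hat g\in\mathcal L^\perp$ gives (7.3) with $\rho=\zeta_j/\theta$ and $b=a_j/\theta$. Therefore
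$$r_i(\mu)=A\,\phi_k(a_j/\theta).$$
For $\mu\in I_j$ and large $k_0$, it follows that $r_i(\mu)\asymp A$, $m_i\asymp k$ and $\mu\asymp A^p/k$.

Consider a pair $z\in\mathcal N$ with gap $\nu\mu$, where $\mu\in I_j$. By (2.6) and (1.1), we have $\|x-x(\mu)\|_{x(\mu)}<R$ for a constant $R$. We draw two conclusions.

First, the Dikin ellipsoid is feasible, so $(R+1)x_i(\mu)-x_i\in\operatorname{int}Q$. By superadditivity of $\psi$ and (7.1),
$$0<\psi(x_i)\le(R+1)\psi(x_i(\mu))\le CA^p/k .\tag{7.5}$$

Second, the coordinate $\tau$ is common to all $n$ blocks. Hence (4.3) gives $\tau/\tau(\mu)=1+O(n^{-1/2})$. Using the identity $\mathsf c=\mathsf d+\mathsf b+\alpha(\mathsf a-\mathsf b)$ and (4.3) again, we obtain
$$\pi\stackrel{\rm def}=r_i/\tau=A\,\phi_k(a_j/\theta)\big(1+O(k^{-1/2})\big).\tag{7.6}$$

Take a segment $[z,z']\subset\mathcal N$ whose gaps lie in $\nu I_j$. We have $\psi(x_i)=\xi_i-\tau\pi^p$, with $\tau\asymp1$ and $\pi\asymp A$. Strong convexity of $\pi^p$ in this range gives
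$$\psi\big(\tfrac12(x_i+x_i')\big)-\tfrac12\psi(x_i)-\tfrac12\psi(x_i')\ge cA^{p-2}(\pi-\pi')^2 .$$
By (7.5), this implies $|\pi-\pi'|\le CA/\sqrt k$.

On the other hand, our polygonal line has a piece whose gaps stay in $\nu I_j$ and join the two ends of this interval. By (7.6) and Step 2, for large $k_0$ the value $\pi$ changes along this piece by at least $cA$. So the line has at least $c\sqrt k\ge1$ vertices with gap in $\nu I_j$. Summing over $j$, we get $cJ\sqrt k\asymp\sqrt{n\min\{L,n\}}$ vertices. This proves the first statement.

*Step 5: exact centering.* Let $\beta=0$. Then $z=z(\mu)$ and $\Delta z=d$ at each iteration. By Step 4, every interval $I_j$ contains an iterate.

Now let $i$ be the index of the fixed coordinate $Ba_j$, and let $\mu\le\max I_j$. For this block, $U=(Ba_j/\theta)^p\ge U_0$. By (5.2), we also have $|S|U\le Cn\mu_0\le\frac14$ for large $n$. Hence (7.1), (7.2) and (7.4) give
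$$\frac{d\ln\psi(x_i(\mu))}{d\ln\mu}\ge1-|S|+\frac1{2U}\ge1+\frac1{4U}.$$
Since $\psi$ is concave and the predicted point is strictly feasible,
$$0<\psi(\tilde x_i)\le\psi(x_i)\Big[1-(1-e^{-h})\Big(1+\frac1{4U}\Big)\Big].$$
Thus $e^h<1+4U$. In terms of $Y=\ln(a_j^p/\mu)\ge-C_1$, this gives $h\le Y+C_2$ for a constant $C_2\ge C_1$. So one iteration at most doubles $Y+C_2$.

On $I_j$ we have $Y\le C_1$. To enter $I_{j+1}$, or to finish the run when $j=J$, the method must reach $Y\ge H-C_1$. This takes at least $\log_2H-C$ iterations. Hence
$$N(L)\ge J(\log_2H-C).$$
For $L\ge n$ we have $J\asymp n$ and $H\ge L/n$. Combining this bound with the first statement, which by itself covers $L\le n$, we obtain the second statement. □

Theorems 3 and 4 together answer the question posed in the introduction.

**Corollary 2** *Fix $p\in(1,\infty)$ and $\gamma\in(0,1)$, and let $n$ and $L$ be large enough. The largest value of $N(L)$ over all problems (2.1) and all admissible inputs is*
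$$\Theta\big(\sqrt{nL}\,\big)\quad\text{if }L\le n\text{ and }0\le\beta\le\gamma/20,$$
$$\Theta\big(n\ln(1+\sqrt{L/n}\,)\big)\quad\text{if }\beta=0 .$$

**Remark 1** *Theorem 1 does not use the power cone and applies to any product of cones. Theorem 2 uses both the special form of $F$ and the fact that the objective is a single $p$-norm. We make no claim for sums of norms, for problems with additional conic constraints, or for $p\in\{1,\infty\}$.*
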